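# Criterion Collapse and Matroids: Which Losses Have Risk-Averse Convex Surrogates?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the expected value criterion, every discrete loss has a consistent convex surrogate. We determine what remains of this fact when training uses a risk-averse criterion, allowing convex surrogates of any dimension with any fixed link. For a generic optimized certainty equivalent (OCE), a Bayes-consistent convex surrogate exists if and only if the Bayes polytope of the target is a product of line segments and a rescaled polymatroid base polytope, up to repeated labels. If performance is also evaluated by a generic OCE, a consistent convex surrogate exists if and only if the Bayes decisions form a flag matroid and the criterion collapses to the mean. In that case, minimizing average cross-entropy is already consistent. Zero-one, top-$k$ and rank-based losses pass both tests. Class-weighted error passes only the first. Abstention, ordinal and Hamming losses pass neither.

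## 1 Introduction

A common recipe for risk-averse learning replaces a discrete target loss by a convex surrogate, and then replaces the average by a criterion that is more sensitive to large losses. Each step is well understood on its own. However, the theory behind the first step (Zhang, 2004; Bartlett et al., 2006; Tewari and Bartlett, 2007) relies on linearity of the criterion, which the second step removes.

Holland (2024) studied this interaction under the name *criterion collapse*. Extending results of Hu et al. (2018) and Zhai et al. (2021), he showed that under the zero-one loss, many criteria are minimized by the ordinary Bayes classifier. He also showed that minimizing a smooth, strictly increasing OCE of a binary margin loss leads back to that classifier. He left asymmetric and multi-class surrogates open, and asked when optimality in a criterion carries over from a surrogate to its target.

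The motive for changing the criterion is to change the decisions, so the interesting targets are those with more structure than the zero-one loss. For an arbitrary discrete target, we ask two questions.

1. Is there a convex surrogate that remains Bayes-consistent when trained with a risk-averse criterion?
2. Is there one for which minimizing the criterion of the surrogate minimizes the criterion of the target?

We answer both for generic OCE criteria, a class that contains every OCE generated by a nonlinear analytic function with slope bounded away from zero and infinity. The answer to the first question is given by polymatroids (Theorem 5, §2), and the answer to the second by flag matroids (Theorem 10, §3). The negative halves hold even if the surrogate and link are designed for one known criterion. The positive halves use one explicit surrogate for all criteria. In particular, for these criteria *the recipe is consistent only on targets where the change of criterion was unnecessary*.

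Our results concern asymptotic consistency over all measurable predictors, with a link that is fixed before seeing the data. Related work is discussed in Appendix A, and proofs are in Appendix B.

## 2 Collapse Beyond Binary Classification

### 2.1 Preliminaries

**Basic notation.** The label $\mathsf Y$ takes values in $\{1,\dots,n\}$, and the feature $\mathsf X$ in an arbitrary measurable space. We write $\Delta$ for the probability simplex, $\Delta^\circ$ for its strictly positive part, and $\eta(\mathsf X)\in\Delta$ for the conditional law of $\mathsf Y$. Inequalities and scalar functions act on vectors coordinatewise. For a set $B$ of indices, $\mathbf 1_B$ is its indicator vector and $p(B)=p\cdot\mathbf 1_B$.

**Targets.** A *target* is a finite nonempty set $A\subset\mathbb R^n$ of decisions, where decision $a$ costs $a_y$ on label $y$. A measurable $A$-valued rule $h$ has random loss $h(\mathsf X)_{\mathsf Y}$. It is a *Bayes rule* if it minimizes the expectation of this loss. Put
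$$P=\operatorname{conv}(A)+\mathbb R^n_+,\qquad M=\{\text{vertices of }P\},\qquad Q=\operatorname{conv}(M).$$
The set $M$ consists of the *essential* decisions, namely those that uniquely minimize $p\cdot a$ for some $p\in\Delta^\circ$. We call $Q$ the *Bayes polytope*. A decision $a$ is *dominant* if $a\le a'$ for all $a'\in A$.

**Surrogates.** A *surrogate* is a pair of measurable maps on a nonempty space $U$: a loss $L:U\to[0,\infty)^n$ and a link $\psi:U\to A$. We call it *convex* if the set
$$S=\operatorname{cl}\big(L(U)+\mathbb R^n_+\big)$$
is convex. This covers every convex loss on a convex domain, and every reparametrization of one. We assume no symmetry, smoothness or bound on the dimension.

**Criteria.** A function $\rho:\mathbb R\to\mathbb R$ is *regular* if it is convex, differentiable and strictly increasing, with $\rho(0)=0$ and $\rho'(0)=1$. Its OCE (Ben-Tal and Teboulle, 2007) is
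$$\mathrm C_\rho(\mathsf Z)=\inf_{\theta\in\mathbb R}\big\{\theta+\mathbf E\rho(\mathsf Z-\theta)\big\}.$$
The identity $\mathrm{id}$ gives the mean. The function $\rho_\gamma(u)=(e^{\gamma u}-1)/\gamma$, with $\gamma>0$, gives the tilted risk (Li et al., 2021).

A regular $\rho$ is *generic* if it is real analytic, its translates are linearly independent, and the translates of $1/\rho'$ are linearly independent. Generic functions are nonlinear, and hence strictly convex by analyticity.

Every nonlinear analytic regular $\rho$ with $0<\inf\rho'\le\sup\rho'<\infty$ is generic. Indeed, a dependence would give $\sum_j\alpha_jf(\cdot+t_j)=0$ for $f=\rho'$ or $f=1/\rho'$, with distinct $t_j$. In either case $f'$ is integrable with nonzero integral. Taking Fourier transforms gives $\sum_j\alpha_je^{it_j\xi}=0$ near $\xi=0$, so $\alpha=0$. An example is the smooth mean-plus-deviation criterion given by
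$$\rho(u)=u+\lambda\big(\sqrt{1+u^2}-1\big),\qquad 0<\lambda<1.$$

**Definition 1.** A surrogate is *$(\rho,\tau)$-consistent* if, for every distribution of $(\mathsf X,\mathsf Y)$ and every sequence of measurable $U$-valued predictors $s_k$,
$$\mathrm C_\rho\big(L(s_k(\mathsf X))_{\mathsf Y}\big)\to\inf_s\mathrm C_\rho\big(L(s(\mathsf X))_{\mathsf Y}\big)
\quad\Longrightarrow\quad
\mathrm C_\tau\big(\psi(s_k(\mathsf X))_{\mathsf Y}\big)\to\inf_h\mathrm C_\tau\big(h(\mathsf X)_{\mathsf Y}\big).$$

Thus $\rho$ is used for training and $\tau$ for evaluation. Our negative results use this property only on finite feature spaces.

### 2.2 Two known cases

We recall two results for comparison. Neither is used in our proofs.

**Theorem 2** (Ramaswamy and Agarwal, 2016). *Every target has an $(\mathrm{id},\mathrm{id})$-consistent convex surrogate.*

**Theorem 3** (Holland, 2024, Prop. 10). *For the binary zero-one target, any nonnegative convex margin loss $\phi$ with $\phi'(0)<0$, with the sign link, is $(\rho,\mathrm{id})$-consistent for every regular $\rho$, provided the infimum defining the OCE is attained.*

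The first covers every target under one criterion, and the second covers one target under every criterion. We now determine all targets for which the second conclusion can be obtained.

### 2.3 Which targets admit collapse?

A *base polytope* is a polytope in $\mathbb R^m$ each of whose edges is parallel to some $e_i-e_j$. Up to translation, these are the base polytopes of real polymatroids (Edmonds, 1970).

**Definition 4.** A target is *polymatroidal* if
$$Q=\Big\{o+\sum_{j=1}^m c_jx_j\mathbf 1_{B_j}+\sum_{l=1}^d\zeta_l\,w^l:\ x\in G,\ \zeta\in[0,1]^d\Big\}.\tag{1}$$
Here $G$ is a base polytope, $o,w^l\in\mathbb R^n$, and $0<c_j\le1$. The label sets $B_1,\dots,B_m,\operatorname{supp}w^1,\dots,\operatorname{supp}w^d$ must be nonempty and pairwise disjoint. Either sum may be empty.

In such a target, one part of the Bayes decision depends only on the ordering of the weighted class probabilities $c_j\eta(B_j)$. The other parts are binary decisions on separate groups of labels.

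**Theorem 5** (Classification of collapse). *For any target, the following are equivalent.*

- *(a) The target is polymatroidal.*
- *(b) Some convex surrogate is $(\rho,\mathrm{id})$-consistent for all regular $\rho$ simultaneously.*
- *(c) Some convex surrogate is $(\rho,\mathrm{id})$-consistent for at least one generic $\rho$.*
- *(d) Some convex surrogate is $(\rho_\gamma,\mathrm{id})$-consistent for $n$ distinct tilts $\gamma>0$ simultaneously.*

The surrogate in (b) is explicit. Its argument is a positive probability vector $q\in\mathbb R^m$ together with $\omega\in\mathbb R^d$, and
$$L(q,\omega)_y=\begin{cases}-\log(c_jq_j),&y\in B_j,\\ \log\big(1+\exp(w^l_y\,\omega_l)\big),&y\in\operatorname{supp}w^l,\\ 0,&\text{otherwise.}\end{cases}\tag{2}$$
The link returns the point of (1) with $\zeta_l=\mathbf 1\{\omega_l>0\}$ and with $x$ a vertex of $G$ minimizing $\sum_jc_jq_jx_j$. Ties are broken in a fixed order. Note that class weights enter the cross-entropy as additive offsets, not as multipliers.

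**Remark 6** (Why polymatroids appear). A criterion reweights labels according to their surrogate losses, and the weights vary with the data distribution. A boundary between two decisions can stay in place only if all labels that distinguish these decisions receive equal surrogate loss on it. Each boundary point then maximizes the conditional surrogate Bayes risk over a slice of the simplex. The main work is to show that these local constraints are compatible with each other only for polytopes of the form (1).

### 2.4 Criteria outside the generic class

The best-known non-generic criteria lie at two opposite extremes.

**Remark 7** (A single tilt). Under $\rho_\gamma$, cross-entropy is minimized at $q\propto\eta^{1/(1+\gamma)}$ (cf. Sypherd et al., 2022). A link designed for this $\gamma$ can recover $\eta$ and serve any target. Some nondegeneracy assumption is therefore needed in (c). Part (d) shows that this freedom disappears if the tilt is tuned while the link is kept fixed.

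At the other extreme are criteria of the form $\sup_\xi\mathbf E[\xi\mathsf Z]$, with $\xi$ ranging over probability densities. CVaR imposes $\xi\le1/(1-\beta)$, with $0<\beta<1$. Distributionally robust optimization (DRO) imposes $\mathbf Ef(\xi)\le\varepsilon$, where $\varepsilon>0$ and $f$ is finite and convex on $[0,\infty)$ with $f(1)=0$. This includes Cressie–Read DRO.

**Proposition 8** (CVaR and DRO). *Replace $\mathrm C_\rho$ in Definition 1 by one of these criteria, and take $\tau=\mathrm{id}$. Then a consistent convex surrogate exists only if the target has a dominant decision.*

## 3 Consistency for the Criterion Itself

### 3.1 Consistency implies collapse

We turn to the second question, in which the learner wants the target loss to be small in a risk-averse sense.

**Definition 9.** A target is *matroidal* if the labels can be partitioned into classes $B_1,\dots,B_m$ so that
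$$M=\Big\{\sum_jx_j\mathbf 1_{B_j}:x\in R\Big\},$$
where $R\subset\mathbb R^m$ consists of rearrangements of a single vector and $\operatorname{conv}(R)$ is a base polytope.

By the Gelfand–Serganova theorem, such sets $R$ correspond exactly to *flag matroids*, the flags being the chains of sublevel sets of the vectors (Gelfand and Serganova, 1987; Borovik et al., 2003). Matroidal targets are polymatroidal, and for them (2) is ordinary cross-entropy on the classes.

Following Holland (2024), we say that $\mathrm C_\tau$ *collapses* on a target if, for every distribution, every Bayes rule minimizes $\mathrm C_\tau$ of the target loss.

**Theorem 10** (Classification of consistency). *Let $\rho$ and $\tau$ be generic, possibly equal. A target has a $(\rho,\tau)$-consistent convex surrogate if and only if it is matroidal and $\mathrm C_\tau$ collapses on it. In that case, cross-entropy on the classes is $(\tilde\rho,\tau)$-consistent for every regular $\tilde\rho$, including $\tilde\rho=\mathrm{id}$.*

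*If every decision is essential, collapse follows from the matroid condition. A $(\rho,\tau)$-consistent convex surrogate then exists if and only if the target is matroidal.*

**Remark 11** (What can be done instead). For every nonempty $D\subset A$, exchanging infima gives
$$\inf_{h\ D\text{-valued}}\mathrm C_\tau\big(h(\mathsf X)_{\mathsf Y}\big)=\min_t\Big\{t+\mathbf E\min_{a\in D}\eta(\mathsf X)\cdot\tau(a-t)\Big\},\tag{3}$$
where $t$ ranges between the smallest and largest target losses. An optimal rule is thus determined by $\eta$ and one scalar, which can be fitted using the target loss after training. By Theorem 10, unless the criterion collapses, this step cannot be replaced by training a convex surrogate with the criterion.

### 3.2 Targets that pass and targets that fail

On Bernoulli losses, all of the monotone criteria above collapse (Holland, 2024, §2). Even for these losses, consistency is a strong restriction.

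**Corollary 12** (Bernoulli losses). *Let $\mathcal F$ be a nonempty family of label sets, none containing another. Suppose the learner chooses $F\in\mathcal F$ and pays $\mathbf 1\{\mathsf Y\notin F\}$. Let $\rho$ be generic, and let $\tau$ be generic or the identity. A $(\rho,\tau)$-consistent convex surrogate exists if and only if, for some partition of the labels into classes, the members of $\mathcal F$ are unions of classes and form the bases of a matroid on the classes.*

Two consequences of (1) make other examples easy to check.

- **(T1)** All essential decisions have the same expected loss under some $p\in\Delta^\circ$.
- **(T2)** If nonparallel edge vectors $w,w'$ of $Q$ have overlapping supports, the overlap is $\{w>0\}$ or $\{w<0\}$.

For (T1), note that each $w^l$ takes both signs, since no essential decision dominates another.

| Target | Theorem 5 | Theorem 10 | Reason |
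|---|---|---|---|
| Zero-one, top-$k$ | yes | yes | Uniform matroid |
| Label sets with a quota for each group | yes | yes | Partition matroid |
| Increasing function of the rank of the true label | yes | yes | $Q$ is a permutohedron |
| Zero-one with unequal positive class weights | yes | no | $Q$ is a rescaled simplex whose vertices are not rearrangements |
| Abstention at a cost in $(0,1-1/n)$ | no | no | (T1) fails |
| Ordinal absolute error, $n\ge3$ | no | no | (T1) fails |
| Hamming loss on two or more bits | no | no | (T2) fails |
| Choosing two consecutive labels, $n\ge4$ | no | no | Corollary 12 |

## 4 Concluding Remarks

The existence of consistent convex surrogates for all discrete losses does not survive a generic change of criterion. What survives is essentially the class of decisions that can be made by sorting. Outside it, no redesign of the convex loss or of the fixed link restores consistency.

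We have not classified the remaining non-generic OCEs, CVaR as an evaluation criterion, or non-monotonic criteria. Our theorems also do not bound the size of the failure, and approximate consistency is a natural next question.

## A Additional Notes

**Order-preserving losses.** The positive half of Theorem 5 builds on a familiar idea: losses that preserve the order of class probabilities are consistent for classification and top-$k$ prediction (Zhang, 2004; Yang and Koyejo, 2020), even if they distort the probabilities (Charoenphakdee et al., 2021). That orderings suffice for optimization over matroids and polymatroids is classical (Gale, 1968; Edmonds, 1970). Our main contribution is the converse, over all convex surrogates and links.

**Other impossibility results.** Calauzènes et al. (2012) rule out convex surrogates for certain ranking metrics when the link sorts scores. Bao et al. (2020) rule out convex margin losses for adversarial classification with linear models. Here the link and model are unrestricted, and under the mean each of our targets even has a consistent polyhedral surrogate (Finocchiaro et al., 2019). Our use of the set of attainable loss vectors follows Tewari and Bartlett (2007) and Ramaswamy and Agarwal (2016).

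**Comparing two decisions.** Pease and Whitmeyer (2023, Thm. 3.1) characterize when a preference for one action over another survives every increase in risk aversion. Applying their condition in both directions gives the swap pairs of §B.4. Their setting does not involve surrogates.

## B Proofs

### B.1 The frontier of a convex surrogate

Fix a convex surrogate. For $v\in\operatorname{cl}L(U)$, define the nonempty set
$$\Psi(v)=\{a\in A:\ v\in\operatorname{cl}L(\psi^{-1}(a))\}.$$
The map $\Psi$ is *closed*: if $v^k\to v$ and $a\in\Psi(v^k)$ for all $k$, then $a\in\Psi(v)$. Since $L\ge0$, every point of $S$ lies above a point of $\operatorname{cl}L(U)$.

By a *transform* we mean a differentiable, strictly convex, strictly increasing function $g:\mathbb R\to\mathbb R$. Any transform has $g'>0$.

**Lemma 13.** *For a transform $g$ and a vector $p>0$, the function $v\mapsto p\cdot g(v)$ has a unique minimizer $v_g(p)$ on $S$. It lies in $\operatorname{cl}L(U)$, and $v_{g(\cdot-\theta)}(p)$ is jointly continuous in $(p,\theta)$. If $v=v_g(p)$ and $\tilde g$ is another transform, then*
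$$v_{\tilde g}(q)=v\qquad\text{for }q_y=p_y\,g'(v_y)/\tilde g'(v_y).\tag{4}$$
*In particular, the frontier $V=\{v_g(p):p>0\}$ does not depend on $g$.*

*Proof.* The objective is strictly convex, strictly increasing in each coordinate, and coercive on $S$, locally uniformly in $(p,\theta)$. This gives the first three claims. A point $v\in S$ is the minimizer exactly when $\sum_yp_yg'(v_y)(v'_y-v_y)\ge0$ for all $v'\in S$. This gives (4). ∎

For a strictly convex regular $\rho$, write $v_\theta(p)$ for $v_{\rho(\cdot-\theta)}(p)$. The next lemma shows that a single criterion tests the surrogate against a whole interval of transforms.

**Lemma 14.** *Let $\rho$ be regular and strictly convex. There is a nonempty open interval $\Theta$ with the following property. For all $\theta\in\Theta$, $p\in\Delta^\circ$ and $a\in\Psi(v_\theta(p))$, there exist a distribution on at most three feature points and a $\mathrm C_\rho$-minimizing sequence of predictors, each of which decides $a$ at a fixed point of positive mass with conditional law $p$.*

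*Proof.* Let $\underline v=\min_y\inf_{v\in S}v_y$, and let the label $y_0$ attain the minimum. If $\underline v\mathbf 1\in S$, then $v_\theta(p)=\underline v\mathbf 1$ for all $\theta,p$, and a one-point distribution suffices.

Otherwise fix $p^0\in\Delta^\circ$, and put $D(p,\theta)=p\cdot\rho'(v_\theta(p)-\theta)$. Then $D(p^0,\underline v)>1$. By continuity there is an interval $\Theta=(\underline v,\underline v+\delta)$ on which
$$\rho'(\underline v-\theta)<1<D(p^0,\theta).$$
Given $\theta\in\Theta$ and $p$, we can therefore choose positive weights summing to one such that
$$\lambda_0\rho'(\underline v-\theta)+\lambda_1D(p^0,\theta)+\lambda_2D(p,\theta)=1.$$
Give these weights to three points with conditional laws $e_{y_0}$, $p^0$ and $p$. The criterion of any predictor is at least the infimum over $\mathbb R\times S\times S$ of the convex function
$$(\theta',v,v')\mapsto\theta'+\lambda_0\rho(\underline v-\theta')+\lambda_1\,p^0\cdot\rho(v-\theta')+\lambda_2\,p\cdot\rho(v'-\theta').$$
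The first-order conditions hold at $(\theta,v_\theta(p^0),v_\theta(p))$, so this point is a minimizer. Choose predictors whose losses at the three points tend to $\underline v$, $v_\theta(p^0)$ and $v_\theta(p)$. They form a minimizing sequence, and by the definition of $\Psi$ they can all decide $a$ at the third point. ∎

### B.2 Rigidity of the Bayes polytope

Call a family $\mathcal G$ of transforms *rich* if, for any distinct reals $t_1,\dots,t_k$ with $k\le n$, the equations $\sum_j\alpha_j/g'(t_j)=0$ for all $g\in\mathcal G$ force $\alpha=0$.

**Proposition 15.** *Let $\mathcal G$ be rich, and let $\Psi$ be any closed map from $V$ to nonempty subsets of $A$. Suppose that*
$$\Psi(v_g(p))\subset\operatorname*{arg\,min}_{a\in A}p\cdot a\qquad\text{for all }g\in\mathcal G,\ p>0.\tag{5}$$
*Then $A$ is polymatroidal.*

*Proof.* We work with unnormalized vectors $p>0$. Let $F(p)$ be the face of $P$ on which $p\cdot x$ is minimal. These are exactly the compact faces of $P$, and $F(p')\subset F(p)$ for all $p'$ near $p$. Fix $g_0\in\mathcal G$, and write
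$$v(p)=v_{g_0}(p),\qquad H(p)=p\cdot g_0(v(p)).$$

*Step 1: the surrogate optimum determines the face.* Let $a$ be a vertex of $F(p)$, and choose $p'>0$ with $F(p')=\{a\}$. For $\varepsilon>0$ we have $F(p+\varepsilon p')=\{a\}$, so $\Psi(v_g(p+\varepsilon p'))=\{a\}$ by (5). Closedness gives $a\in\Psi(v_g(p))$. Together with (5), this yields
$$F(p)=\operatorname{conv}\Psi(v_g(p))\qquad\text{for all }g\in\mathcal G.\tag{6}$$

*Step 2: losses are equal on decision boundaries.* Let $e$ be a compact edge with direction $w$, and let $\sigma=\operatorname{supp}w$. Put
$$W=\{p>0:e\subset F(p)\},\qquad W^\circ=\{p>0:F(p)=e\}.$$
The set $W$ is closed in the positive orthant. The set $W^\circ$ is nonempty, open in $w^\perp$, and dense in $W$. We claim that $v(p)$ is constant on $\sigma$ for every $p\in W$.

Take $p\in W^\circ$ and $g\in\mathcal G$. Set $v=v(p)$ and $q_y=p_yg_0'(v_y)/g'(v_y)$. By (4) and (6), $F(q)=e$. Hence
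$$0=w\cdot q=\sum_t\frac{g_0'(t)}{g'(t)}\sum_{y\in\sigma:\,v_y=t}w_yp_y,$$
where $t$ runs over the values of $v$ on $\sigma$. By richness, every inner sum vanishes. For $\emptyset\ne B\subsetneq\sigma$, the equation $\sum_{y\in B}w_yp_y=0$ defines a proper subspace of $w^\perp$. For $p$ outside these finitely many subspaces, $v$ must be constant on $\sigma$. The claim follows by density and continuity.

*Step 3: comparison within a slice.* Suppose that $p,q>0$ give equal mass to each block of a partition of the labels, and that $v(p)$ is constant on each block. Then
$$H(q)\le q\cdot g_0(v(p))=H(p).\tag{7}$$
If $H(q)=H(p)$, uniqueness gives $v(q)=v(p)$, and so $F(q)=F(p)$ by (6).

*Step 4: there is only one maximal compact face.* Let $F=F(p)$ be a maximal compact face. Consider the convex set of vectors $r>0$ that are orthogonal to all edges of $F$. Within it, the condition $F\subset F(r)$ is closed. By maximality, it is equivalent to $F(r)=F$. It is also open, since a nearby $r'$ has $F(r')\subset F$ and is constant on $F$. By connectedness, $F(r)=F$ throughout this set.

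Let $\pi$ be the finest partition of the labels such that each edge direction of $F$ is supported in one block. Define a column-stochastic matrix $K$ by
$$(Kq)_y=p_y\,q(B)/p(B),\qquad y\in B\in\pi.$$
For $q>0$, the vector $Kq$ is positive and orthogonal to all edges of $F$. Thus $F(Kq)=F$. By Step 2, $v(Kq)$ is constant on each block of $\pi$. By Step 3, $H(q)\le H(Kq)$, with equality only if $F(q)=F$.

Let $F'$ be any maximal compact face, with corresponding $\pi'$ and $K'$. The matrix $K'K$ is block diagonal over the finest common coarsening of $\pi$ and $\pi'$. Both factors have positive diagonals, so $(K'K)_{yz}>0$ whenever $y,z$ share a block of $\pi$ or of $\pi'$. Each diagonal block of $K'K$ is therefore irreducible, and there is a vector $\mu>0$ with $K'K\mu=\mu$. Now
$$H(\mu)\le H(K\mu)\le H(K'K\mu)=H(\mu).$$
Equality gives $F(\mu)=F$. Also $F(\mu)=F(K'(K\mu))=F'$, so $F=F'$.

The unique maximal compact face contains every vertex of $P$. Hence $Q=F(p^*)$ for some $p^*>0$.

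*Step 5: each edge constrains all the others.* Take $e,w,\sigma,W$ as in Step 2. Let $\delta$ be a vector supported in $\sigma$ with $\delta(\sigma)=0$ and $w\cdot\delta=0$. If $p$ and $p+t\delta$ both lie in $W$, then Step 3 applies in both directions, with the partition into $\sigma$ and singletons. Therefore
$$p,\ p+t\delta\in W\quad\Longrightarrow\quad F(p+t\delta)=F(p).\tag{8}$$

Fix $p\in W^\circ$. Within the interval $\{t:p+t\delta>0\}$, the set $\{t:p+t\delta\in W\}$ is nonempty and closed. It is also open, because by (8) the corresponding points lie in $W^\circ$. So it is the whole interval.

Now fix a small $t>0$ and let $p\to p^*$ within $W^\circ$. We obtain $p^*+t\delta\in W$, and then $F(p^*+t\delta)=Q$ by (8). Thus $\delta$ is orthogonal to every edge direction $w'$ of $Q$. As $\delta$ was arbitrary,
$$w'|_\sigma\in\operatorname{span}\{\mathbf 1_\sigma,w\}\qquad\text{for all edge directions }w,w'\text{ of }Q.\tag{9}$$

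*Step 6: solving the constraints.* Every edge direction is orthogonal to $p^*$, so it takes both signs. Let $w,w'$ be nonparallel directions whose supports $\sigma,\sigma'$ overlap. By (9), the points $(w_y,w'_y)\in\mathbb R^2$ lie on a line $\Lambda$ for $y\in\sigma$, and on a line $\Lambda'$ for $y\in\sigma'$. Their $p^*$-weighted average over $\sigma\cup\sigma'$ is the origin. If $\Lambda=\Lambda'$, this line would pass through the origin, making $w$ and $w'$ parallel.

So $\Lambda\neq\Lambda'$, and all labels in $\sigma\cap\sigma'$ give the same point. That point is off the horizontal axis, so $\Lambda$ meets this axis at most once. Hence $w$ is also constant on $\sigma\setminus\sigma'$. It follows that $w$ has exactly one positive and one negative value.

Call a direction *linked* if its support meets that of a nonparallel direction. Call the positive and negative supports of linked directions *classes*. By (9), every direction is constant on every class. Each class is a level set of some direction, so two classes that meet are equal.

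List the classes as $B_1,\dots,B_m$, and choose $c_j\in(0,1]$ proportional to $1/p^*(B_j)$. Orthogonality to $p^*$ shows that every linked direction is parallel to some $c_i\mathbf 1_{B_i}-c_j\mathbf 1_{B_j}$. Up to scaling, the unlinked directions $w^1,\dots,w^d$ have supports disjoint from each other and from the classes.

Partition the labels into $\bigcup_jB_j$, the sets $\operatorname{supp}w^l$, and the remainder. Each edge direction is supported in one block. A vertex minimizes a linear functional exactly when no edge leaving it decreases that functional. Such a vertex therefore also minimizes the restriction of the functional to each block. Hence $Q$ has the same support function as the product of its block projections, and the two are equal. The edge directions identify the factors as a rescaled base polytope, $d$ segments and a point. This is (1). ∎

### B.3 Proofs of results in §2

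*Proof of Theorem 5.* Clearly (b) implies (c) and (d).

**(c) ⇒ (a).** Lemma 14 and consistency give (5) for $\mathcal G=\{\rho(\cdot-\theta):\theta\in\Theta\}$. If $\sum_j\alpha_j/\rho'(t_j-\theta)$ vanishes on $\Theta$, it vanishes on $\mathbb R$ by analyticity, so $\alpha=0$. Thus $\mathcal G$ is rich, and Proposition 15 applies.

**(d) ⇒ (a).** Let $\mathcal G$ consist of the $n$ functions $g(u)=e^{\gamma u}$. On a one-point feature space with label law $p$, the tilted risk is minimized over $S$ at $v_g(p)$. Consistency therefore gives (5). A nontrivial sum $\sum_{j\le k}\alpha_je^{-\gamma t_j}$ has at most $k-1$ real zeros in $\gamma$, so $\mathcal G$ is rich.

**(a) ⇒ (b).** The surrogate (2) is convex, and its link takes values in $M$. Let $(s_k)$ be a $\mathrm C_\rho$-minimizing sequence with losses $\mathsf Z_k\ge0$. Since target losses are bounded, it suffices to prove
$$\mathbf P\Big\{\psi(s_k(\mathsf X))\notin\operatorname*{arg\,min}_{a\in A}\eta(\mathsf X)\cdot a\Big\}\to0.\tag{10}$$

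We first find a bounded sequence $\theta_k$ with $\theta_k+\mathbf E\rho(\mathsf Z_k-\theta_k)\to\inf_s\mathrm C_\rho$. Suppose $\rho'<1$ somewhere. Negative thresholds do no better than $0$, and
$$\theta+\mathbf E\rho(\mathsf Z_k-\theta)\ge\theta+\rho(-\theta)\to\infty\quad\text{as }\theta\to\infty.$$
So such a sequence exists. Otherwise $\rho(u)=u$ for $u\le0$. Then $\mathrm C_\rho\ge\mathbf E$, with equality for bounded losses. By truncation, predictors with bounded loss approach the smallest mean. Thus $(s_k)$ also minimizes the mean, and we may take $\rho=\mathrm{id}$ and $\theta_k=0$.

Put $\Gamma(u;p,\theta)=p\cdot\rho(L(u)-\theta)$. It is continuous in $u$ on a separable space, so pointwise near-minimizers can be chosen measurably. Consequently
$$\mathbf E\Big[\Gamma(s_k(\mathsf X);\eta(\mathsf X),\theta_k)-\inf_u\Gamma(u;\eta(\mathsf X),\theta_k)\Big]\to0.$$
By passing to almost surely convergent subsequences, (10) reduces to the following claim: for fixed $p\in\Delta$, if $\Gamma(u_k;p,\theta_k)-\inf_u\Gamma(u;p,\theta_k)\to0$, then $\psi(u_k)$ is optimal at $p$ for all large $k$.

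It is enough to consider a subsequence on which $\psi(u_k)$ is constant, with parameters $(x,\zeta)$, and on which $\theta_k\to\theta$ and $q^k\to q$ in the closed simplex. Both $\Gamma$ and the expected target loss split over the factors of (1), so we treat each factor separately.

For segment $l$, the corresponding term of $\Gamma$ is convex in $\omega_l$. Its derivative at zero is $\tfrac12\rho'(\log2-\theta)\,p\cdot w^l$. If $p\cdot w^l<0$, every $\omega_l\le0$ is suboptimal by an amount bounded away from zero for thresholds near $\theta$. Hence $\zeta_l=1$. Likewise $p\cdot w^l>0$ forces $\zeta_l=0$. If $p\cdot w^l=0$, both choices are optimal.

For the classes, put $z_j=c_jp(B_j)$ and $\hat z_j=c_jq_j$. We may assume $z\ne0$. The limit $q$ minimizes $\sum_jp(B_j)\rho(-\log(c_jq_j)-\theta)$ on the closed simplex, with the convention $0\cdot\infty=0$. Thus $\hat z_j>0$ exactly when $z_j>0$, and for these $j$,
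$$z_j\,\frac{\rho'(-\log\hat z_j-\theta)}{\hat z_j}=\lambda$$
with a common multiplier $\lambda>0$. The fraction is strictly decreasing in $\hat z_j$. Hence $z_i-z_j$ and $\hat z_i-\hat z_j$ have the same sign for all $i,j$. The vertex $x$ minimizes $\hat z$ over $G$, and all edges of $G$ have directions $e_i-e_j$. So no edge leaving $x$ decreases $z$, and $x$ minimizes $z$ over $G$. ∎

*Proof of Proposition 8.* Let $v^*\in\operatorname{cl}L(U)$ attain $\kappa=\min_{v\in S}\max_yv_y$. Separating $S$ from $\{v:\max_yv_y<\kappa\}$ gives $p^\dagger\in\Delta$ with $p^\dagger\cdot v\ge\kappa$ on $S$.

For any $p\in\Delta$, take two feature points with masses $1-\lambda$ and $\lambda$, and conditional laws $p^\dagger$ and $p$. For small $\lambda>0$, the density that conditions on the first point is admissible. So every predictor has criterion at least $\kappa$, and constant predictors with loss vectors tending to $v^*$ form a minimizing sequence. Any $a\in\Psi(v^*)$ is therefore optimal at every $p$, and so is dominant. ∎

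### B.4 Swaps and exchange sets

Distinct vectors $a,a'$ form a *swap pair* if there are $\alpha<\beta$ such that $\{a_y,a'_y\}=\{\alpha,\beta\}$ whenever $a_y\ne a'_y$. A finite set $N$ is an *exchange set* if it is the vertex set of $\operatorname{conv}(N)+\mathbb R^n_+$ and the endpoints of every compact edge of this polyhedron form a swap pair.

**Lemma 16.** *Let $N$ be an exchange set, and let $g$ be strictly increasing on its loss values. For every $p\in\Delta$, the functions $p\cdot a$ and $p\cdot g(a)$ have the same minimizers on $N$. Moreover, $g(N)$ is an exchange set.*

*Proof.* For a swap pair, $g(a')-g(a)$ is a positive multiple of $a'-a$. A vertex that does not minimize $p\cdot a$ has an improving edge. This edge is compact, because unbounded edges have nonnegative directions, so it also improves $p\cdot g(a)$. The vertices that do minimize $p\cdot a$ are connected by compact edges orthogonal to $p$, so they share one value of $p\cdot g(a)$. This proves the first claim.

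Each point of $g(N)$ is thus the unique minimizer for some $p>0$, and hence a vertex. In both polyhedra, the compact edges correspond to the two-element sets of minimizers for $p>0$. Finally, $g$ preserves swap pairs. ∎

**Lemma 17.** *A target is matroidal if and only if it is polymatroidal and $M$ is an exchange set.*

*Proof.* Two rearrangements that differ in exactly two coordinates form a swap pair, which gives one direction.

Conversely, assume (1), and suppose $M$ is an exchange set. By (T1), $Q$ is a face of $P$, so every edge of $Q$ joins a swap pair. Split each $\operatorname{supp}w^l$ into its positive and negative parts. Keep each $B_j$ on which some edge direction is nonzero, and make all other labels singletons.

The endpoints of an edge are constant on each of the two parts that the edge changes. By (1), all essential decisions are then constant on these parts. Every edge transposes the values on two parts. Since the graph of $Q$ is connected, the essential decisions are rearrangements of one vector indexed by the parts. ∎

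The next result does not assume that $N=M$.

**Proposition 18.** *Let $\rho$ be regular and strictly convex, and let $\tau$ be generic. Suppose $A$ has no dominant decision and has a $(\rho,\tau)$-consistent convex surrogate. Then there is an exchange set $N\subset A$ such that:*

- *(i) $\Psi(v)\cap N\ne\emptyset$ for every $v\in V$;*
- *(ii) for every distribution, $N$-valued rules attain the optimal value of $\mathrm C_\tau$.*

*Proof. Step 1: limit rules.* Consider finitely many feature points with masses $\lambda_i>0$ and conditional laws $p^i\in\Delta^\circ$. The function
$$\theta+\sum_i\lambda_i\,p^i\cdot\rho(v^i-\theta),\qquad\theta\in\mathbb R,\ v^i\in S,$$
is convex and coercive. By strict convexity of $\rho$, two minimizers agree in every $v^i_y-\theta$. Having equal objective values, they also agree in $\theta$. So the minimizer is unique, and $v^i=v_\theta(p^i)$.

Call any choice of decisions $a^i\in\Psi(v^i)$ a *limit rule*. It is induced by every term of some minimizing sequence, so it is $\mathrm C_\tau$-optimal. If $\mathsf Z$ is its target loss, its *threshold* is the unique minimizer of $\varphi(t)=t+\mathbf E\tau(\mathsf Z-t)$. The threshold is characterized by
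$$\mathbf E\tau'(\mathsf Z-t)=1.\tag{11}$$

All limit rules for a given distribution have the same threshold. To see this, take two of them, with functions $\varphi_1$ and $\varphi_2$. Split each feature point into two copies of equal mass, which does not change $\theta$. Using one rule on each set of copies gives a limit rule, as does using either rule on both sets. Hence
$$\min\tfrac12(\varphi_1+\varphi_2)=\min\varphi_1=\min\varphi_2,$$
which forces a common minimizer.

*Step 2: choosing a threshold.* For $r\in\Delta^\circ$, let $t(r)$ be the threshold for the one-point distribution with label law $r$. We claim that $t(r)$ takes infinitely many values. For fixed $a$ and $t$, the equation $r\cdot\tau'(a-t)=1$ holds only on a nowhere dense subset of $\Delta$, unless $a=t\mathbf 1$. If there were finitely many thresholds, a constant decision would thus be optimal for a dense set of $r$. By continuity, the smallest constant decision would be optimal at every $e_y$, and hence dominant. This proves the claim.

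Now let $a\ne a'$ in $A$ be a pair that is not a swap pair, and put $f_y(t)=\tau(a_y-t)-\tau(a'_y-t)$. There are labels $y,z$ at which $a$ and $a'$ differ and $\{a_y,a'_y\}\ne\{a_z,a'_z\}$. By genericity, $f_y/f_z$ is a nonconstant analytic function on $\mathbb R$. Its derivative has finitely many zeros in the bounded range of possible thresholds. We can therefore fix $r$ such that, at $t=t(r)$,
$$\tau(a-t)-\tau(a'-t)\quad\text{and}\quad\tau'(a-t)-\tau'(a'-t)\quad\text{are linearly independent}\tag{12}$$
for every such pair. Let $\theta$ be the surrogate threshold for this $r$.

Write $\bar a=\tau(a-t)$ and $\bar P=\operatorname{conv}\{\bar a:a\in A\}+\mathbb R^n_+$. Define $N$ as the set of $a\in A$ for which $\bar a$ is a vertex of $\bar P$.

*Step 3: adding a point of small mass.* Give mass $1-\varepsilon$ to $r$ and mass $\varepsilon$ to $p\in\Delta^\circ$. Denote the surrogate and target thresholds by $\theta_\varepsilon(p)$ and $t_\varepsilon(p)$, and put $\Psi_\varepsilon(p)=\Psi(v_{\theta_\varepsilon(p)}(p))$.

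If finite convex functions on $\mathbb R$ converge pointwise to a function with a unique minimizer, their minimizers converge to it. Apply this after minimizing over the $v^i$. It shows that $\theta_\varepsilon$ is continuous in $p$, and that $\theta_\varepsilon\to\theta$ locally uniformly as $\varepsilon\to0$. By closedness, the decisions that limit rules make at $r$ lie in $\Psi(v_\theta(r))$ for small $\varepsilon$. All decisions in that set have threshold $t$ under $r$. Hence also $t_\varepsilon\to t$ locally uniformly.

Optimality of limit rules, and (11), give two facts:

- **(E1)** Every $a\in\Psi_\varepsilon(p)$ minimizes $p\cdot\tau(a-t_\varepsilon(p))$ over $A$.
- **(E2)** The value $p\cdot\tau'(a-t_\varepsilon(p))$ is the same for all $a\in\Psi_\varepsilon(p)$.

Suppose $\bar a$ uniquely minimizes $p$ over $\bar P$. By (E1), $\Psi_\varepsilon(p)=\{a\}$ for small $\varepsilon$, and so $a\in\Psi(v_\theta(p))$. Such vectors $p$ are dense in $\Delta^\circ$. Closedness and Lemma 13 now give (i).

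By (i), every distribution in Step 1 has an $N$-valued limit rule. So (3) has the same value for $D=N$ and $D=A$ on these distributions. Any $\eta$ is a uniform limit of maps taking finitely many values in $\Delta^\circ$, and (3) is continuous under such limits. This proves (ii).

*Step 4: edges are swaps.* Let $[\bar b,\bar b']$ be a compact edge of $\bar P$ with direction $w$, and let $E=\{a\in A:\bar a\in[\bar b,\bar b']\}$. The positive vectors exposing this edge form a nonempty open subset of $w^\perp$. By (12), we can choose one of them, $p\in\Delta^\circ$, such that
$$p\cdot\big(\tau'(a-t)-\tau'(a'-t)\big)\ne0$$
for all distinct $a,a'\in E$ that are not a swap pair.

By (E1) and (E2), there is a ball $O\subset\Delta^\circ$ around $p$ with the following property. For small $\varepsilon$ and all $p'\in O$, the set $\Psi_\varepsilon(p')$ lies in $E$, and any two distinct elements of it form a swap pair.

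The ball $O$ contains a point at which $\bar b$ is the unique minimizer, and one at which $\bar b'$ is. Fix $\varepsilon$ so small that $\Psi_\varepsilon$ equals $\{b\}$ and $\{b'\}$ at these points. The sets $\{p'\in O:a\in\Psi_\varepsilon(p')\}$, for $a\in E$, form a finite closed cover of the connected set $O$. Hence a chain of swap pairs in $E$ joins $b$ to $b'$.

Choose labels with $w_y>0>w_z$. The map $a\mapsto\bar a_y-\bar a_z$ is injective on $E$, and it takes opposite values on the two members of a swap pair. Each element of $E$ thus has at most one swap partner in $E$. So $b,b'$ is itself a swap pair.

We have shown that $\{\bar a:a\in N\}$ is an exchange set. By Lemma 16, so is $N$. ∎

### B.5 Proofs of results in §3

*Proof of Theorem 10.*

**Sufficiency.** Suppose the target is matroidal and $\mathrm C_\tau$ collapses. By (10), along a minimizing sequence for cross-entropy under any regular criterion, each induced rule differs from some Bayes rule on an event of vanishing probability. Every Bayes rule is $\mathrm C_\tau$-optimal. On losses with a fixed finite range, $\mathrm C_\tau$ is Lipschitz in total variation. Consistency follows.

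If the target is matroidal and $A=M$, Lemmas 16 and 17 show that a Bayes decision at $p$ minimizes $p\cdot\tau(a-t)$ for every $t$. Collapse then follows from (3).

**Necessity.** A target with a dominant decision is matroidal, and $\mathrm C_\tau$ collapses on it. Otherwise, take $N$ from Proposition 18.

*The target $N$ is matroidal.* Let $\theta\in\Theta$, $p\in\Delta^\circ$ and $a\in\Psi(v_\theta(p))\cap N$. Take the sequence given by Lemma 14, and pass to a subsequence on which the induced rule is constant. That rule is $\mathrm C_\tau$-optimal. So $a$ minimizes $p\cdot\tau(a-t')$ over $A$, where $t'$ is the threshold of the rule. By Lemma 16, $a$ minimizes $p\cdot a$ over $N$.

Thus (5) holds for the target $N$, the map $\Psi\cap N$, and the rich family $\{\rho(\cdot-\theta):\theta\in\Theta\}$. This map is closed, and its values are nonempty by Proposition 18(i). By Proposition 15 and Lemma 17, $N$ is matroidal. Let $B_j$ and $R$ be as in Definition 9, and put $G=\operatorname{conv}(R)$.

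*The sets $N$ and $M$ coincide.* For $J\subset\{1,\dots,m\}$, let $f(J)=\min_{x\in G}x(J)$. We use a standard property of base polytopes:
$$\xi(I)\ge f(I)\ \text{ for all }I\subset J\quad\Longrightarrow\quad\xi|_J\ge x|_J\ \text{ for some }x\in G.\tag{13}$$
To verify it, let $z\ge0$ be supported in $J$. By the edge test, a vertex minimizing $z$ also minimizes $x(I)$ for each upper level set $I$ of $z$. Summing over the positive levels gives $z\cdot\xi\ge\min_{x\in G}z\cdot x$. Separation then gives (13).

Suppose some $a\in A$ lies outside $\operatorname{conv}(N)+\mathbb R^n_+$. Choose $y_j\in B_j$ minimizing $a_y$, and set $\tilde a_j=a_{y_j}$. Then $\tilde a\notin G+\mathbb R^m_+$. By (13), there is an inclusion-minimal set $J$ with $\tilde a(J)<f(J)$.

Raise one coordinate of $\tilde a$ in $J$ until the sum over $J$ equals $f(J)$. By (13), the resulting vector lies above some $x\in G$ on $J$. Since $x(J)\ge f(J)$, it agrees with $x$ on $J$. So $x$ is a convex combination of points of $R$ that minimize the sum over $J$.

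Let $p$ be uniform on $\{y_j:j\in J\}$. Strict monotonicity, convexity and Lemma 16 give, for every $t$,
$$p\cdot\tau(a-t)<\frac1{|J|}\sum_{j\in J}\tau(x_j-t)\le\min_{b\in N}p\cdot\tau(b-t).$$
This contradicts Proposition 18(ii) for the one-point distribution with label law $p$. Hence $P=\operatorname{conv}(N)+\mathbb R^n_+$ and $M=N$. In particular, $A$ is matroidal.

*The criterion collapses.* Let $a\in A$ be a Bayes decision at $p\in\Delta$. It lies above a convex combination of points of $M$ with positive weights. Optimality forces these points to be Bayes decisions at $p$, and forces equality on the support of $p$. Convexity and Lemma 16 then give
$$p\cdot\tau(a-t)\le\min_{b\in M}p\cdot\tau(b-t)\qquad\text{for every }t.$$
So every Bayes rule is at least as good under $\mathrm C_\tau$ as every $M$-valued rule. By Proposition 18(ii), it is optimal. ∎

*Proof of Corollary 12.* Since no member of $\mathcal F$ contains another, every decision is essential. Any two distinct decisions form a swap pair. By Lemma 17, the conditions of Theorems 5 and 10 therefore both say that the target is matroidal. Finally, a nonempty family of sets is the family of bases of a matroid exactly when the convex hull of its indicator vectors has all edges parallel to vectors $e_i-e_j$ (Gelfand et al., 1987; see Cameron et al., 2018, Thm. 2.13). ∎
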